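# Minimax estimation of fixed effects varying coefficient panel data models under weak or singular within variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy attainable in a short varying coefficient panel with fixed effects depends on the variation of the covariates within individuals. The minimax risk at an interior point is given, up to constants, by one explicit formula. It involves the characteristic function of the moves of the smoothing variable and the within variances of the regressors. The moves may be small, rare, heavy tailed or singular, and their law may change with the sample size. We assume that this law is comparable across locations and dominated by short moves, that the regressors are bounded and satisfy a rank condition, and that the Hölder smoothness exceeds half the dimension. Lower bounds are for Gaussian errors. A closed form estimator attains the bound without knowing the law of the moves. The formula yields necessary and sufficient conditions for the oracle rate, which reflect the recurrence or transience of a random walk. Under further conditions we obtain feasible normal inference and, for a scalar smoothing variable with very small moves, the exact minimax constant.

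JEL codes: C14, C23

Key Words: Varying coefficients, fixed effects, within variation, minimax risk, oracle efficiency.

## 1 Introduction

We study the panel data model

$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

where $T\ge2$ is fixed, $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathbb R^q$, and the effects $\mu_i$ may depend on the covariates in any way. A standard example is a wage equation in which the return to education varies with experience. First differences give

$$\Delta Y_{it}=X_{it}^\top m(Z_{it})-X_{i(t-1)}^\top m(Z_{i(t-1)})+\Delta v_{it}. \tag{2}$$

The literature on this equation suggests that fixed effects leave the rate of convergence unchanged. Henderson et al. (2008), Mammen et al. (2009) and Qian and Wang (2012) study versions with $X_{it}\equiv1$. For varying coefficients, Rodriguez-Poo and Soberon (2014) localize $(Z_{it},Z_{i(t-1)})$ around $(z,z)$ and then apply one backfitting step. They obtain the variance of an oracle who knows the lagged term in (2), which is of order $1/(Nh^q)$ at bandwidth $h$. Rodriguez-Poo and Soberon (2015) and Wang and Yao (2021) develop related two step procedures.

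The oracle variance involves the covariates only through their law in a single period. It is therefore the same whether individuals move a great deal or hardly at all. Yet if they do not move, (2) says nothing about $m$. In the wage example education rarely changes, and experience grows by small and nearly deterministic amounts. How much within variation is needed for the oracle rate, and what can be attained with less?

We answer both questions. Let $U$ be the change in $Z$ between two randomly chosen periods, and put $\psi(\xi)=E\{1-\cos(\xi^\top U)\}$. Let $\eta_j^2$ be the order of the within variance of the $j$-th regressor, and let $n$ be proportional to $N$ divided by the variance of $\Delta v_{it}$. For Hölder smoothness $s$, the minimax mean squared error for $m_j(z)$ is of order

$$\min\Big[1,\ \inf_{0<h\le1}\{h^{2s}+V_j(h)\}\Big],\qquad V_j(h)=\frac1n\sum_{k\in\mathbb Z^q,\ |k|_\infty\le1/h}\ \max_{|\xi-k|_\infty\le1/2}\ \frac1{\eta_j^2+\psi(\xi)}. \tag{3}$$

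For a time invariant regressor, the level of $m_j$ is normalized and the term $k=0$ is omitted. The result requires an interior point $z$, $s>q/2$, bounded regressors with a rank condition, and moves that are comparable across locations and mainly short. The lower bound is for Gaussian errors. The moves need not have a density, and the constants are uniform over their law. As in the theory of weak instruments (Staiger and Stock (1997)), that law can thus drift with $N$.

Take, for instance, diffuse moves of size $\delta$ and a time invariant regressor, and let $h_0$ be the usual optimal bandwidth. The oracle rate is attainable exactly when $\delta^2\gtrsim h_0$ for $q=1$, when $\delta^2\gtrsim h_0^2\log(1/h_0)$ for $q=2$, and when $\delta\gtrsim h_0$ for $q\ge3$. Below the threshold for $q=1$, the risk is of order $\min\{1,1/(n\delta^2)\}$ whatever the smoothness. In part of this range, and under a convergence condition on the design, we also find the exact constant. With time invariant regressors the limiting error is then a Brownian motion.

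Several earlier ideas are close to ours. The sum in (3) is a discrete form of the recurrence integral of Chung and Fuchs (1951). For finitely many parameters measured through noisy differences, Barooah and Hespanha (2007) and Jochmans and Weidner (2019) relate the variance to a graph Laplacian. The former find the same distinction between dimensions one, two and three. Small Fourier multipliers are familiar from periodic deconvolution (Johnstone and Raimondo (2004)), and Hall and Yatchew (2007) show that data on derivatives can improve rates. Wahl (2014) bounds the risk in additive models through the minimal angle between components, a quantity whose analogue degenerates here. Korolev (2026) implements penalized splines on (2), with clustered standard errors, and studies them by simulation. To our knowledge, the minimax risk in (1) has not been determined as a function of the within variation.

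The main obstacle is that the design is neither periodic nor smooth. Reflecting a function at the boundary can destroy the structure of singular moves, and extension theorems such as that of Bogdan et al. (2020) require a regular jump measure. We show that every continuous function agrees, on a small ball, with a periodic function of comparable energy. The constant is the same for all laws of short moves (Lemma 7.2).

Section 2 describes the estimator and Section 3 states the main results. Section 4 selects the bandwidth, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Statistical model and estimation procedure

Consider first $d=q=1$, $T=2$ and $X_{it}\equiv1$. Adding a wave of frequency $\xi$ to $m$ changes the mean of $\Delta Y_{i2}$ by an amount whose mean square is about $\psi(\xi)$. If the moves are small, the hardest waves to detect are the slowest ones. These are nearly constant on any small window, so an estimator must use individuals far from $z$. We therefore fit (2) globally and smooth afterwards.

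In the general case let $Z_{it}\in\mathcal Z=[0,1]^q$. Draw an ordered pair of distinct periods uniformly, independently of the data. Write $(X,Z)$ and $(X',Z')$ for the covariates of one individual in those periods, and set $U=Z'-Z$. Fix a closed cube $D$ and $r>0$ such that the $r$-neighbourhood $D^r$ of $D$ lies in $\mathcal Z$. The target is $m_j(z)$ for some $z\in D$.

We take it as known which regressors are time invariant, and for each of them we impose $\int_Dm_j=0$. Let $\mathcal M$ be the set of normalized $m$ with $\|m_j\|_{C^s(\mathcal Z)}\le L$ for all $j$. For integer $s$, this means Lipschitz derivatives of order $s-1$. Let $\mathcal H$ be the subspace of the Sobolev space $H^\beta(\mathcal Z)^d$ with the same normalization. Its norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The index $\beta<s$ is specified in (A.4).

Let $\sigma$ be the scale of the differenced errors. Let $\Omega$ be the matrix of order $T-1$ with $2$ on the diagonal, $-1$ next to it, and zeros elsewhere. Define

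$$y_i=\sigma^{-1}\Omega^{-1/2}\Delta Y_i,\qquad A_ig=\sigma^{-1}\Omega^{-1/2}\big(X_{it}^\top g(Z_{it})-X_{i(t-1)}^\top g(Z_{i(t-1)})\big)_{t=2}^T .$$

Then $y_i=A_im+\varepsilon_i$, where $\varepsilon_i=\sigma^{-1}\Omega^{-1/2}\Delta v_i$. The first step is the undersmoothed spline

$$\tilde m=\arg\min_{g\in\mathcal H}\ \sum_{i=1}^N|y_i-A_ig|^2+\|g\|^2 . \tag{4}$$

If $A$ and $y$ stack the $A_i$ and $y_i$, then $\tilde m=A^*(I+AA^*)^{-1}y$. This is a linear system of order $N(T-1)$.

For the second step take a flat top kernel $K$. Its Fourier transform $\varphi$ is smooth and even, takes values in $[0,1]$, equals one for $|\xi|_\infty\le1/4$, and vanishes for $|\xi|_\infty\ge1/2$. Put $K_hg(x)=\int_{\mathcal Z}h^{-q}K\{(x-x')/h\}g(x')\,dx'$. Let $\ell_h(g)=K_hg_j(z)$ if the $j$-th regressor varies over time, and $\ell_h(g)=K_hg_j(z)-|D|^{-1}\int_DK_hg_j$ otherwise. The estimator is

$$\hat m_j(z;h)=\ell_h(\tilde m)=\sum_iw_i^\top y_i,\qquad w=(I+AA^*)^{-1}A\ell_h , \tag{5}$$

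where $\ell_h$ is identified with its Riesz representer in $\mathcal H$. Its clustered standard error is defined by $\widehat{\rm se}^{\,2}=\sum_i\{w_i^\top(y_i-A_i\tilde m)\}^2$.

## 3 Asymptotic properties and the limits of oracle efficiency

The law of the data, $\sigma$ and the $\eta_j$ may depend on $N$. The constant $C_0$ below does not. For a finite measure $\nu$, write $\psi_\nu(\xi)=\int\{1-\cos(\xi^\top u)\}\,\nu(du)$, and let $c_q=1/(48q^2)$.

**(A.1)** The vectors $(X_{it},Z_{it},v_{it})_{t\le T}$ are i.i.d. over $i$. Given the covariates, $\Delta v_i$ has mean zero, a covariance matrix with eigenvalues in $[\sigma^2/C_0,\,C_0\sigma^2]$, and fourth moment at most $C_0\sigma^4$. The $\mu_i$ are unrestricted.

**(A.2)** There are $\eta_1,\dots,\eta_d\in[0,1]$ such that, almost surely and for all $b,b'\in\mathbb R^d$, $E\{(X'^\top b'-X^\top b)^2\mid Z,Z'\}$ lies between $1/C_0$ and $C_0$ times $|b'-b|^2+\sum_j\eta_j^2b_j^2$.

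**(A.3)** There are measures $\nu$ and $\bar\nu$, with total masses in $[1/C_0,C_0]$, such that

$$1_{D^r}(x)\,dx\,\nu(du)\ \le\ P(Z\in dx,\,U\in du)\ \le\ dx\,\bar\nu(du).$$

Moreover, $\nu$ is carried by $\{|u|\le c_qr\}$, and $\psi_{\bar\nu}\le C_0\psi_\nu$.

**(A.4)** For some $\gamma\in[0,1]$ we have $q/2+\gamma<\beta<s$. Almost surely, $|X|\le C_0$ and $|X'-X|+|U|^\gamma\le C_0\sigma$.

Assumption (A.1) allows heteroskedasticity and serial correlation, and it fixes $\sigma$ only up to a constant. Assumption (A.2) is the rank condition. It says that $X'$ and the ratios $(X_j'-X_j)/\eta_j$ with $\eta_j>0$ have a well conditioned conditional second moment matrix. The time invariant regressors, including an intercept, are those with $\eta_j=0$.

Assumption (A.3) asks that the law of the moves be comparable across locations. Long moves are allowed, provided the short ones already account for the order of $\psi$. Within these limits $\nu$ is arbitrary: it may have atoms, be singular, or mix many scales. A joint density of $(Z,Z')$ that is bounded above and below is a special case.

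With $\gamma=0$, (A.4) asks only for bounded regressors, $\sigma$ bounded away from zero, and $s>q/2$. For $s=2$ this is $q\le3$. The bandwidth conditions of Rodriguez-Poo and Soberon (2014) impose the same restriction at the optimal bandwidth. Positive values of $\gamma$ let the errors be persistent as well.

Set $n=N(T-1)/(2\sigma^2)$ and define $V_j(h)$ by (3), omitting $k=0$ when $\eta_j=0$. The value $V_j(h)=\infty$ is allowed. By the *Gaussian case* we mean that the $v_{it}$ are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. In that case let

$$\mathcal R_j=\inf_{\hat\theta}\ \sup\ E\{\hat\theta-m_j(z)\}^2 .$$

Here and below, suprema of risks are over $m\in\mathcal M$ and all fixed effects. The infimum is over all estimators, including those that know the law of the covariates. The constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, depend only on $q,d,T,s,\beta,\gamma,L,D,r,C_0$, $K$ and any comparison constants in the hypotheses.

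**Theorem 3.1** *Assume (A.1)–(A.4) and let $z\in D$.*

*(i) For every $N$ and $h\in(0,1]$, $\ \sup E\{\hat m_j(z;h)-m_j(z)\}^2\le C\{h^{2s}+V_j(h)\}$.*

*(ii) In the Gaussian case, for every $N$,*

$$\mathcal R_j\asymp\min\Big[1,\ \inf_{0<h\le1}\{h^{2s}+V_j(h)\}\Big].$$

If $\eta_j$ is bounded away from zero, then $V_j(h)\asymp1/(nh^q)$. This gives the oracle order $h_0^{2s}$, where $h_0=n^{-1/(2s+q)}$. The next result describes what happens when the within variation is small. Diffuse moves of size $\delta$ correspond to $\alpha=2$, and moves with a power tail to $\alpha<2$.

**Corollary 3.1** *Assume (A.1)–(A.4) and the Gaussian case. Suppose that $\psi(\xi)\asymp\min\{1,(\delta|\xi|)^\alpha\}$ for $|\xi|\ge1/2$, where $\delta\in(0,1]$ and $\alpha\in(0,2]$ is fixed.*

*(i) If $\eta_j=0$ or $\eta_j^2\asymp\delta^\alpha$, then $\mathcal R_j\asymp\min\{1,\ h_0^{2s}+\omega(n\delta^\alpha)\}$, with $\omega$ given below.*

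| | $\omega(x)$ | as $n\to\infty$, $\mathcal R_j\asymp h_0^{2s}$ if and only if |
|---|---|---|
| $q<\alpha$ | $1/x$ | $\delta^\alpha\gtrsim h_0^q$ |
| $q=\alpha$ | $\log(2+x)/x$ | $\delta^\alpha\gtrsim h_0^q\log(1/h_0)$ |
| $q>\alpha$ | $x^{-2s/(2s+q-\alpha)}$ | $\delta\gtrsim h_0$ |

*(ii) If $q=1$, $\alpha=2$ and $\eta_j\ge\delta$, then*

$$\mathcal R_j\asymp\min\Big[1,\ h_0^{2s}+\min\Big\{(n\eta_j^2)^{-2s/(2s+1)},\ \frac1{n\eta_j\delta}\Big\}\Big].$$

*Hence, when $\eta_j\to0$ and $n\to\infty$, the oracle order is attainable if and only if $\eta_j\delta\gtrsim h_0$.*

An isotropic stable walk of index $\alpha$ is transient exactly when $q>\alpha$. In that case individuals need only move by one bandwidth. In the recurrent cases they must move further. For $q=1$, $s=2$, $\alpha=2$ and fixed $\sigma$, part (i) shows that the risk $N^{-4/5}$ is lost as soon as $\delta=o(N^{-1/10})$.

For inference, let $N\to\infty$ with the set of time invariant regressors fixed. The information about a perturbation $g$ is

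$$\mathcal I(g)=N\,E|A_ig|^2=n\,E\{X'^\top g(Z')-X^\top g(Z)\}^2 . \tag{6}$$

**(B.1)** Every sequence $g_N\in\mathcal H$ with $\|g_N\|$ and $\mathcal I(g_N)$ bounded tends to zero in $L^2(\mathcal Z)$.

**(B.2)** $h\to0$, $V_j(h)=o(h^{2\beta})$, $V_j(h)=O\{V_j(8h)\}$, and $V_j(h)\ge h^p$ for some fixed $p$.

Condition (B.1) is identification in the limit. When the law of the data is fixed, it says only that (2) identifies $m$ in $\mathcal H$. Because $\beta<s$, (B.2) leaves room for undersmoothing.

**Theorem 3.2** *Assume (A.1)–(A.4) and (B.1)–(B.2). For every sequence of functions $m\in\mathcal M$ and of fixed effects,*

$$\frac{\hat m_j(z;h)-\ell_h(m)}{\widehat{\rm se}}\to_d N(0,1),$$

*and $\widehat{\rm se}^{\,2}/V_j(h)$ is bounded and bounded away from zero in probability. If $h^{2s}=o\{V_j(h)\}$, then $\ell_h(m)$ can be replaced by $m_j(z)$.*

The same standard error is thus valid on both sides of the thresholds in Corollary 3.1. Finally, we obtain the exact constant for very small scalar moves. Let $f_Z$ be the density of $Z$, and let $\zeta=((X'-X)^\top,UX'^\top)^\top$.

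**(B.3)** $q=1$, $1<\beta\le2$, $|U|\le\delta$, $n\delta^2\to\infty$ and $n\delta^{2\beta}\to0$. Each $\eta_j$ is zero or of order $\delta$. For almost every $x\in[0,1]$, $f_Z(x)E(U^2\mid Z=x)\ge\delta^2/C_0$, and the matrix $\Sigma_N(x)=\delta^{-2}f_Z(x)E(\zeta\zeta^\top\mid Z=x)$ converges to a limit $\Sigma(x)$.

For $s=2$ and fixed $\sigma$, this covers $\delta=N^{-a}$ with $1/4<a<1/2$. The moves may be deterministic. Writing $\dot g$ for the derivative, define

$$\mathcal J(g)=\int_0^1(g^\top,\dot g^\top)\,\Sigma\,(g^\top,\dot g^\top)^\top dx,\qquad \Gamma(\ell)=\sup_g\frac{\ell(g)^2}{\mathcal J(g)},$$

where the supremum is over nonzero normalized $g\in H^1(0,1)^d$.

**Theorem 3.3** *Assume (A.1)–(A.4), (B.3) and the Gaussian case. Let $\ell$ be a fixed finite linear combination of point values. For every sequence $m\in\mathcal M$,*

$$\sqrt n\,\delta\ \ell(\tilde m-m)\to_dN\{0,\Gamma(\ell)\}.$$

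*Moreover, $\tilde m$ is asymptotically minimax among all estimators:*

$$\lim n\delta^2\sup E\{\ell(\tilde m)-\ell(m)\}^2=\lim n\delta^2\inf_{\hat\theta}\sup E\{\hat\theta-\ell(m)\}^2=\Gamma(\ell).$$

No second step is needed in this regime. If all regressors are time invariant, the limiting process has independent increments. The efficient variance matrix for $m(z_2)-m(z_1)$, with $z_1<z_2$, is then asymptotic to

$$\frac{2\sigma^2}{N(T-1)}\int_{z_1}^{z_2}\big\{f_Z(x)\,E(U^2XX^\top\mid Z=x)\big\}^{-1}dx .$$

Unlike the oracle variance, this contains the moves and no bandwidth. It also depends on the design at every point between $z_1$ and $z_2$.

## 4 Bandwidth selection

The best bandwidth depends on $\psi$ and $\eta_j$, but neither has to be estimated. Put

$$\hat G(\ell_h)=\|\ell_h\|^2-(A\ell_h)^\top(I+AA^*)^{-1}A\ell_h ,$$

which can be computed from the covariates. Let $\hat h$ minimize $h^{2s}+\hat G(\ell_h)$ over the grid $1,\frac12,\frac14,\dots$, stopped at the first point with $h^{2s}\le1/n$. Let $\bar m_j(z)$ be $\hat m_j(z;\hat h)$ truncated to $[-L,L]$.

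**Theorem 4.1** *Under (A.1)–(A.4), for every $N$,*

$$\sup E\{\bar m_j(z)-m_j(z)\}^2\le C\min\Big[1,\ \inf_{0<h\le1}\{h^{2s}+V_j(h)\}\Big].$$

One estimator therefore attains the order in Theorem 3.1(ii) for all the designs covered, with no logarithmic loss. It uses $s$, $L$ and the order of $\sigma$.

## 5 Examples

We give four analytical illustrations. All assume (A.1)–(A.4) and the Gaussian case.

*Persistent errors.* Suppose that the waves of the panel are close in time, so that $Z$, $X$ and $v$ all change by amounts of order $\delta$. Take $\alpha=2$, $\gamma=1$, $\sigma\asymp\delta\le N^{-1/(2s)}$, and $\eta_j=0$ or $\eta_j\asymp\delta$. Then $n\delta^2\asymp N$ and $h_0^{2s}=O\{\omega(N)\}$. By Corollary 3.1, $\mathcal R_j$ is of order

$$N^{-1}\ \ (q=1),\qquad N^{-1}\log N\ \ (q=2),\qquad N^{-2s/(2s+q-2)}\ \ (q\ge3).$$

Compared with a cross section with errors of fixed variance, the effective dimension falls by two.

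*Irregular interview dates.* Let $q=1$, $\eta_j=0$ and $U=\pm(a+\tau W)$. Here $a>0$ is small and fixed, $0<\tau\le a/2$, and $W$ is uniform on $[-1,1]$. Then

$$\psi(\xi)\asymp1-\cos(a\xi)+\min(1,\tau^2\xi^2).$$

The $l$-th period of the cosine, $l\ge1$, contributes a term of order $1+(\tau l)^{-2}$ to $nV_j(h)$. Hence $nV_j(h)\asymp h^{-1}+\tau^{-2}$ for small $h$, and $\mathcal R_j\asymp\min\{1,h_0^{2s}+1/(n\tau^2)\}$. The integral of $1/\psi$ over the same frequencies is only $O\{h^{-1}+\tau^{-1}\log(1/\tau)\}$. The maximum in (3) therefore cannot be replaced by an average.

*One deterministic coordinate.* Let $q=2$, $\eta_j>0$ and $U=\pm(a,aW)$, with $a$ and $W$ as before. This describes experience together with a diffuse second variable. Of the terms in (3), a number of order $1/h$ equal $\eta_j^{-2}$. Those with $k_2\ne0$ are of order one. Hence $nV_j(h)\asymp h^{-2}+\eta_j^{-2}h^{-1}$, and the oracle order is attainable if and only if $\eta_j^2\gtrsim h_0$.

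*Local procedures.* Suppose that $\eta_j>0$ and $|U|\le b$, and that an estimator uses only individuals who come within distance $b$ of $z$. A constant shift of $m_j$ has information at most

$$nE[(X_j'-X_j)^21\{|Z-z|\le2b\}]\le Cn\eta_j^2b^q$$

in those data. By the argument for (11) below, the maximal risk is at least $c\min\{1,1/(n\eta_j^2b^q)\}$. Kernel estimation followed by one backfitting step, with compactly supported kernels, is of this kind, with $b$ of the order of the bandwidths plus the largest move. When $q=1$, $\eta_j\asymp\delta$ and $\mathcal R_j\asymp1/(n\delta^2)\to0$, every such procedure with $b\to0$ is suboptimal in rate.

## 6 Conclusion

Under (A.1)–(A.4), the order of the pointwise minimax risk in (1) depends on the covariates only through $\psi$ and the $\eta_j$. The oracle rate is one regime of formula (3), and a single estimator attains all of them. Our results do not cover $s\le q/2$, adaptation to unknown $s$, or moves whose laws at different locations are not comparable. Exact constants are obtained only under (B.3), and we have not optimized $c_q$.

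## 7 Appendix

Let $\hat Q(g)=\sum_i|A_ig|^2+\|g\|^2$ and $Q=E\hat Q=\mathcal I+\|\cdot\|^2$. The same symbols denote the associated bilinear forms. For a form $Q_0$ and a bounded linear functional $\ell$, put $G_{Q_0}(\ell)=\sup_g\ell(g)^2/Q_0(g)$. Write $G=G_Q$ and $\hat G=G_{\hat Q}$. The Woodbury identity shows that this agrees with Section 4.

The set $\mathcal M$ is relatively compact in $\mathcal H$, and $\mathcal H$ embeds compactly in $C^\gamma$. By (A.4),

$$|A_ig|\le C\|g\|_{C^\gamma}\le C\|g\| . \tag{7}$$

Let $\hat f$ represent $\ell$ with respect to $\hat Q$. Put $w_i=A_i\hat f$ and $\hat W=\sum_i|w_i|^2$, so that $\hat G(\ell)=\hat W+\|\hat f\|^2$. The normal equations for (4) give

$$\ell(\tilde m-m)=\sum_iw_i^\top\varepsilon_i-\langle\hat f,m\rangle . \tag{8}$$

Consequently, for every $m\in\mathcal M$, and even if $\ell$ depends on the covariates,

$$E\{\ell(\tilde m-m)^2\mid\text{covariates}\}\le C\hat G(\ell). \tag{9}$$

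### Auxiliary results

The first lemma is a version for linear functionals of Lemma 2 in Mourtada and Rosasco (2022).

**Lemma 7.1** *Let $Q_0\ge\|\cdot\|^2$ be a bounded nonrandom form. Let $B_1,\dots,B_k$ be independent random operators into a Euclidean space, with $|B_ig|^2\le\kappa Q_0(g)$ for all $g$. If $Q_1=Q_0+\sum_i|B_i\cdot|^2$, then $E\,G_{Q_1}(\ell)\le(1+\kappa)G_{EQ_1}(\ell)$.*

*Proof.* Let $f$ represent $\ell$ with respect to $EQ_1$, and put $\ell_i(g)=(B_if)^\top B_ig$. Then $\ell=\sum_i\ell_i+\ell_0$, where $\ell_0=Q_0(f,\cdot)-\sum_i(\ell_i-E\ell_i)$. By the Cauchy–Schwarz inequality,

$$G_{Q_1}(\ell)\le\sum_i|B_if|^2+G_{Q_0}(\ell_0).$$

Now $G_{Q_0}$ is a squared Hilbert norm, and $G_{Q_0}(\ell_i)\le\kappa|B_if|^2$. Independence gives $E\,G_{Q_0}(\ell_0)\le Q_0(f)+\kappa\sum_iE|B_if|^2$. The result follows because $G_{EQ_1}(\ell)=Q_0(f)+\sum_iE|B_if|^2$. ∎

Write $\mathbb B_a$ for the closed ball of radius $a$ about the origin. In the next proof, the choice of basis is the barycentric spanner device of Awerbuch and Kleinberg (2008). Interpolation along cosets resembles the unfolding method of Cioranescu et al. (2008).

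**Lemma 7.2** *Let $\nu$ be a finite measure on $\mathbb B_{c_q}$, let $\eta\ge0$, and let $g$ be real and continuous on $\mathbb B_1$. Put $e(u)=\int_{\mathbb B_{1/2}}\{g(x+u)-g(x)\}^2dx$, and suppose that*

$$\eta^2\int_{\mathbb B_{1/2}}g^2+\int e\,d\nu<\mathcal E .$$

*Then there is a continuous periodic function $g^*$ on $\mathbb R^q$ such that $g^*=g$ on $\mathbb B_{c_q}$ and $\sup|g^*|\le\sup|g|$. Its Fourier series $\sum_{\xi\in\Xi}b_\xi e^{i\xi^\top x}$ runs over a lattice $\Xi$ whose nonzero points have length greater than $\sqrt q$, and*

$$\sum_{\xi\in\Xi}\{\eta^2+\psi_\nu(\xi)\}\,|b_\xi|^2\le C\mathcal E .$$

*The constant $C$ depends only on $q$.*

*Proof.* Adding sufficiently small atoms to $\nu$ preserves the hypothesis and increases $\psi_\nu$. We may therefore assume that $S=\int uu^\top\nu(du)$ is nonsingular and, after a rotation, diagonal. Put $|u|_S=|S^{-1/2}u|$ and $\chi(u)^2=|u|_S^2+e(u)/\mathcal E$. Then $\int\chi^2d\nu\le q+1$.

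*Step 1: a basis of moves.* Consider matrices $a=(a_1,\dots,a_q)$ whose columns are nonzero points of the support of $\nu$. The supremum of $|\det a|/\prod_l\chi(a_l)$ is positive, and it is finite by Hadamard's inequality. Choose $a$ that attains at least half of it. By Cramer's rule, $|(a^{-1}u)_l|\le2\chi(u)/\chi(a_l)$ on the support of $\nu$.

Let $\alpha_l^\top$ be the $l$-th row of $a^{-1}$. Squaring and integrating gives $\alpha_l^\top S\alpha_l\le4(q+1)/\chi(a_l)^2$. Since $|\alpha_l^\top v|\le(\alpha_l^\top S\alpha_l)^{1/2}|v|_S$, we obtain

$$\sum_l|(a^{-1}v)_l|\,\chi(a_l)\le C|v|_S\qquad\text{for all }v\in\mathbb R^q. \tag{10}$$

*Step 2: a periodic fold.* Let $\Lambda=a\mathbb Z^q$ and $\rho=1/(12\sqrt q)$, and let $\mathbf e_l$ be the coordinate vectors. Define a linear map $P$ as follows: $P(4\rho\,\mathbf e_l)$ is the point of $\Lambda$ obtained by rounding each coordinate of $a^{-1}(4\rho\,\mathbf e_l)$ to a nearest integer. Rounding moves the point by at most $qc_q/2$, so the Euclidean operator norm of $P-I$ is at most $1/2$.

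Rounding also at most doubles the absolute value of each coordinate. By (10), $|P\mathbf e_l|_S\le C|\mathbf e_l|_S$. The $\mathbf e_l$ are orthogonal for $|\cdot|_S$, so $P$ has bounded operator norm for $|\cdot|_S$. The same holds for $P^{-1}$, because $|\det P|\ge2^{-q}$.

Let $F_0$ apply to each coordinate the triangular wave of period $4\rho$ that is the identity on $[-\rho,\rho]$. As $S$ is diagonal, $F_0$ is 1-Lipschitz for $|\cdot|_S$. The map $F=PF_0P^{-1}$ is therefore $C$-Lipschitz for $|\cdot|_S$. It is the identity on $\mathbb B_{\rho/2}$, takes values in $\mathbb B_{1/8}$, and is periodic under $\Lambda'=4\rho P\mathbb Z^q\subset\Lambda$.

*Step 3: interpolation along cosets.* Regard $\mathbf g(p)=g(p+\cdot)$ as an element of $L^2(\mathbb B_{\rho/4})$, with norm $\|\cdot\|_2$. For $p\in\mathbb B_{1/4}$ and $u\in\mathbb B_{c_q}$,

$$\|\mathbf g(p)\|_2^2\le\int_{\mathbb B_{1/2}}g^2,\qquad\|\mathbf g(p+u)-\mathbf g(p)\|_2^2\le e(u).$$

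Let $\phi(v)=\prod_l(1-|v_l|)_+$. For $x\in\mathbb R^q$ and $y\in\mathbb B_{1/8+c_q}$, define

$$\mathbf G(x,y)=\sum_{p\in x+\Lambda}\phi\{a^{-1}(p-y)\}\,\mathbf g(p).$$

This is the multilinear interpolant at $y$ of the values of $\mathbf g$ on $x+\Lambda$. It is a convex combination of values at points within $qc_q$ of $y$, and these points lie in $\mathbb B_{1/4}$. It is continuous, it is $\Lambda$-periodic in $x$, and $\mathbf G(y,y)=\mathbf g(y)$.

Shifting both arguments by $u$ shifts the nodes and leaves the weights unchanged. Thus, for $y\in\mathbb B_{1/8}$ and $u\in\mathbb B_{c_q}$,

$$\|\mathbf G(x+u,y+u)-\mathbf G(x,y)\|_2\le e(u)^{1/2}.$$

The derivative of $\mathbf G(x,\cdot)$ along $a_l$ is a convex combination of increments $\mathbf g(p+a_l)-\mathbf g(p)$. Integrating along a segment and using (10), we get, for $y,y'\in\mathbb B_{1/8+c_q}$,

$$\|\mathbf G(x,y')-\mathbf G(x,y)\|_2\le\sum_l|\{a^{-1}(y'-y)\}_l|\,e(a_l)^{1/2}\le C\mathcal E^{1/2}|y'-y|_S .$$

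*Step 4: the extension.* The function $\mathbf g^*(x)=\mathbf G\{x,F(x)\}$ is $\Lambda'$-periodic and equals $\mathbf g(x)$ on $\mathbb B_{\rho/2}$. Apply the last two displays with the intermediate point $\mathbf G\{x+u,F(x)+u\}$. Since $|F(x+u)-F(x)-u|_S\le C|u|_S$, they give

$$\|\mathbf g^*(x+u)-\mathbf g^*(x)\|_2\le C\mathcal E^{1/2}\chi(u).$$

Hence, for every $x$,

$$\eta^2\|\mathbf g^*(x)\|_2^2+\int\|\mathbf g^*(x+u)-\mathbf g^*(x)\|_2^2\,\nu(du)\le C\mathcal E .$$

Average this over a period cell. By Fubini's theorem, there is $\theta\in\mathbb B_{\rho/4}$ such that the scalar function $x\mapsto\mathbf g^*(x)(\theta)$ satisfies the averaged inequality, with a larger $C$.

Set $g^*(x)=\mathbf g^*(x-\theta)(\theta)$. Its values are convex combinations of values of $g$, and it equals $g$ on $\mathbb B_{\rho/4}\supset\mathbb B_{c_q}$. Its frequencies lie in $\Xi=\{\pi/(2\rho)\}P^{-\top}\mathbb Z^q$, whose nonzero points have length at least $\pi/(3\rho)>\sqrt q$. Parseval's identity turns the averaged inequality into the stated bound. ∎

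From now on put $\lambda=\eta_j^2+\psi$, $V=V_j$ and $R_k=k+[-\frac12,\frac12]^q$. By (A.3), $\psi_\nu\asymp\psi\asymp\psi_{\bar\nu}$.

**Lemma 7.3** *For every $p>0$ and $h\in(0,1]$, $\ E\hat G(\ell_h)\le CV(h)+C_ph^p$.*

*Proof.* Assume that $V(h)<\infty$, and let $g\in\mathcal H$. By (6), (A.2) and (A.3),

$$\eta_j^2\int_{D^r}g_j^2+\iint_{D^r}\{g_j(x+u)-g_j(x)\}^2dx\,\nu(du)\le C\,\mathcal I(g)/n .$$

Fix $x_0\in D$ and $\epsilon>0$. Apply Lemma 7.2, after rescaling, to $g_j$ on the ball of radius $r$ about $x_0$. This yields $g^*$ with $\sum_\xi\lambda(\xi)|b_\xi|^2\le C\{\mathcal I(g)+\epsilon\}/n$. Since $r\le1$, each cube $R_k$ contains at most one of its frequencies, and $R_0$ contains only $0$.

The functions $g^*$ and $g_j$ agree within distance $c_qr$ of $x_0$. Both are bounded by $C\|g\|$, and $K$ decays faster than any power. Thus, for $|x-x_0|\le c_qr/2$,

$$K_hg_j(x)=\sum_\xi\varphi(h\xi)\,b_\xi e^{i\xi^\top x}+O(h^{p/2}\|g\|).$$

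Only cubes with $|k|_\infty\le1/h$ contribute to the sum. If $\eta_j>0$, take $x=x_0=z$, apply the Cauchy–Schwarz inequality, and let $\epsilon\to0$. This gives

$$\ell_h(g)^2\le CV(h)\,\mathcal I(g)+C_ph^p\|g\|^2 .$$

If $\eta_j=0$, the same bound holds for $\{K_hg_j(x)-K_hg_j(x_0)\}^2$, because the term $\xi=0$ cancels. Any point of $D$ is joined to $z$ by a bounded number of such steps, so the bound again holds for $\ell_h(g)^2$.

In both cases $G(\ell_h)\le CV(h)+C_ph^p$. Now apply Lemma 7.1 with $Q_0=\|\cdot\|^2$, using (7). ∎

**Lemma 7.4** *For each $h\in(0,1]$ there is $g\in\mathcal H$, with only its $j$-th component nonzero, such that*

$$g_j(z)=1,\qquad\|g\|_\infty\le C,\qquad\|g\|_{C^s}\le Ch^{-s},\qquad\|g\|\le Ch^{-\beta},\qquad\mathcal I(g)\le C/V(h).$$

*The function $g_j$ is a finite trigonometric sum with frequencies $|\xi|_\infty\le1/h+1/2$.*

*Proof.* For each $k$ in the sum (3), let $\xi_k$ minimize $\lambda$ on $R_k$. Put $p_k=1/\{nV(h)\lambda(\xi_k)\}$, so that $\sum_kp_k=1$. If $V(h)=\infty$, put all the weight on one $k$ with $\lambda(\xi_k)=0$. Let

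$$f(x)=\sum_kp_k\cos\{\xi_k^\top(x-z)\}.$$

If $\eta_j>0$, take $g_j=f$. Otherwise take $g_j=(f-\bar f)/(1-\bar f)$, where $\bar f$ is the mean of $f$ over $D$. In that case every $|\xi_k|_\infty\ge1/2$. The mean of $e^{i\xi_k^\top x}$ over the cube $D$ then has modulus at most $1-c$, so $1-\bar f\ge c$. The norm bounds follow term by term.

Bound the indicator of $\mathcal Z$ by a multiple of $e^{-|x|^2/2}$. For any complex numbers $b_k$, this gives

$$\int_{\mathcal Z}\Big|\sum_kb_ke^{i\xi_k^\top x}\Big|^2dx\le C\sum_{k,k'}|b_kb_{k'}|\,e^{-|\xi_k-\xi_{k'}|^2/2}\le C\sum_k|b_k|^2 .$$

Apply this to $f$ and to $f(\cdot+u)-f$. By (A.2) and the upper bound in (A.3),

$$\mathcal I(g)\le Cn\sum_kp_k^2\{\eta_j^2+\psi_{\bar\nu}(\xi_k)\}\le C/V(h).\qquad∎$$

### Proof of Theorems 3.1 and 4.1

The kernel $K$ integrates to one, has vanishing moments of all positive orders, and decays faster than any power. Taylor's theorem gives $|\ell_h(m)-m_j(z)|\le Ch^s$ on $\mathcal M$. By (9), the conditional mean squared error of $\hat m_j(z;h)$ is at most $C\{h^{2s}+\hat G(\ell_h)\}$. Lemma 7.3 with $p=2s$ proves Theorem 3.1(i).

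The conditional bound also holds at $\hat h$, which depends only on the covariates. The expectation of a minimum is at most the minimum of the expectations. The risk at $\hat h$ is therefore at most $C$ times the minimum of $h^{2s}+V(h)$ over the grid.

For any $h\in(0,1]$, let $h'$ be the smallest grid point with $h'\ge h$. Then $V(h')\le V(h)$ and $h'^{2s}\le(2h)^{2s}+1/n$. Also $1/n\le3V(h)$, because $\lambda\le3$. Truncation does not increase the risk, and bounds it by $4L^2$. This proves Theorem 4.1, and with it the upper bound in Theorem 3.1(ii).

For the lower bound, take $g$ and $\tau_0$ with $\tau_0g\in\mathcal M$, and consider the submodel

$$m=\tau g,\qquad\mu_i=-\frac\tau T\sum_tX_{it}^\top g(Z_{it}),\qquad|\tau|\le\tau_0 .$$

In the Gaussian case its Fisher information for $\tau$ is $\mathcal I(g)$. Apply the van Trees inequality (Gill and Levit (1995)) with a squared cosine prior, whose information is $\pi^2/\tau_0^2$. For every linear functional $\ell$ and every estimator,

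$$\sup E\{\hat\theta-\ell(m)\}^2\ge\frac{\ell(g)^2}{\mathcal I(g)+\pi^2/\tau_0^2}. \tag{11}$$

With $g$ from Lemma 7.4 and $\tau_0=ch^s$, we obtain $\mathcal R_j\ge c\min\{h^{2s},V(h)\}$ for every $h\in(0,1]$.

If $V(1)>1$, this gives $\mathcal R_j\ge c$. Otherwise let $h_*>0$ be the infimum of the set $\{h\le1:V(h)\le h^{2s}\}$, and choose $h<2h_*$ in that set. Then $V(h/2)>(h/2)^{2s}$, and so

$$\mathcal R_j\ge c(h/2)^{2s}\ge c'\{h^{2s}+V(h)\}.\qquad∎$$

### Proof of Corollary 3.1

For $k\ne0$ we have $|\xi|\asymp|k|$ on $R_k$, and $\psi(0)=0$. Hence

$$nV(h)\asymp h^{-q}+\sum_k\frac1{\eta_j^2+(\delta|k|)^\alpha},$$

with the same range of $k$ as in (3). In case (i) the sum is of order $\delta^{-\alpha}$, $\delta^{-\alpha}\log(2/h)$ or $\delta^{-\alpha}h^{\alpha-q}$, according as $q<\alpha$, $q=\alpha$ or $q>\alpha$. In case (ii) it is of order $\min\{1/(\eta_j^2h),\,1/(\eta_j\delta)\}$.

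Both parts of $V$ are nonincreasing in $h$. Up to a constant, we may therefore balance each separately against $h^{2s}$ and add the results. The thresholds follow on comparing the second result with $h_0^{2s}=1/(nh_0^q)$. ∎

### Proof of Theorem 3.2

Define

$$\|g\|_*=\|g\|_{C^\gamma}+\sup_{m\in\mathcal M}|\langle g,m\rangle|,\qquad\kappa_N=\sup\{\|g\|_*^2:\hat Q(g)\le1\}.$$

The variables $\kappa_N$ are bounded. We first show that $\kappa_N\to_p0$.

Let $(\phi_l)$ be an orthonormal basis of $\mathcal H$. By compactness, for each $\epsilon>0$ there is $k$ such that $\|g\|_*\le\epsilon\|g\|+C\sum_{l\le k}|\langle g,\phi_l\rangle|$ for all $g$. By (B.1), any sequence with $Q(g_N)\le1$ tends weakly to zero in $\mathcal H$. Thus $G(\langle\cdot,\phi_l\rangle)\to0$ for each $l$. Lemma 7.1 gives $\hat G(\langle\cdot,\phi_l\rangle)\to_p0$, and the claim follows.

Take $\ell=\ell_h$ in (8), and write $V=V(h)$. By Lemma 7.3 and (B.2), $\hat W\le\hat G(\ell_h)=O_p(V)$. By (7),

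$$\max_i|w_i|^2+\langle\hat f,m\rangle^2\le C\kappa_N\hat G(\ell_h)=o_p(V). \tag{12}$$

To bound $\hat W$ from below, take $g$ from Lemma 7.4 at bandwidth $8h$. Its frequencies satisfy $\varphi(h\xi)=1$, so $\ell_h(g)=1+o(1)$. Markov's inequality and (B.2) give $\sum_i|A_ig|^2=O_p(1/V)$. Since $\ell_h(g)=\hat Q(\hat f,g)$,

$$\ell_h(g)\le\hat W^{1/2}\Big(\sum_i|A_ig|^2\Big)^{1/2}+\hat G(\ell_h)^{1/2}\|g\|. \tag{13}$$

The last term is $O_p(V^{1/2}h^{-\beta})=o_p(1)$. Hence $V=O_p(\hat W)$.

By (A.1), the conditional variance $s_N^2$ of $\sum_iw_i^\top\varepsilon_i$ is of order $\hat W$. By (12), the conditional Lyapunov condition holds in probability, and the last term of (8) is $o_p(s_N)$. Thus $\ell_h(\tilde m-m)/s_N\to_dN(0,1)$.

It remains to treat the standard error. The sum $\sum_i(w_i^\top\varepsilon_i)^2$ has conditional mean $s_N^2$ and conditional variance at most $C\hat W\max_i|w_i|^2=o_p(s_N^4)$. Apply (9) to the coordinates of $A_i$, each of which has $\hat G\le C\kappa_N$. This shows that $\sum_i\{w_i^\top A_i(\tilde m-m)\}^2$ has conditional mean at most $C\kappa_N\hat W=o_p(s_N^2)$. Therefore $\widehat{\rm se}/s_N\to_p1$. The final assertion follows from $|\ell_h(m)-m_j(z)|\le Ch^s$. ∎

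### Proof of Theorem 3.3

Define $\mathcal J_N$ and $\Gamma_N$ as $\mathcal J$ and $\Gamma$, with $\Sigma_N$ in place of $\Sigma$. Then

$$\mathcal J_N(g)=\delta^{-2}E\{(X'-X)^\top g(Z)+UX'^\top\dot g(Z)\}^2 .$$

The matrices $\Sigma_N$ are uniformly bounded, and (B.3) implies $f_Z\ge1/C_0$. Apply (A.2) with $b=g(Z)$ and $b'=g(Z)+U\dot g(Z)$, and use Poincaré's inequality for the normalized components. This gives $\mathcal J_N(g)\ge c\|g\|_{H^1}^2$.

By dominated convergence, the operators on normalized $H^1$ that represent $\mathcal J_N$ converge strongly. They are uniformly positive, so their inverses also converge strongly. Hence $\Gamma_N(\ell)\to\Gamma(\ell)$.

Extend $g\in\mathcal H$ to $H^\beta(\mathbb R)^d$ with comparable norm. Plancherel's theorem, (A.3) and the bound $|e^{iy}-1-iy|\le C|y|^\beta$ give

$$E|g(Z')-g(Z)-U\dot g(Z)|^2\le C\delta^{2\beta}\|g\|^2 .$$

Consequently, uniformly in $g$,

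$$\big|\mathcal I(g)^{1/2}-\{n\delta^2\mathcal J_N(g)\}^{1/2}\big|\le C\sqrt n\,\delta^\beta\|g\|=o(1)\|g\| . \tag{14}$$

It follows that $n\delta^2\mathcal J_N\le\{1+o(1)\}Q$. Thus (B.1) holds, and $\limsup n\delta^2G(\ell)\le\Gamma(\ell)$.

We next sharpen the factor in Lemma 7.1. Fix $\epsilon\in(0,1)$, and let $Q_0=\|\cdot\|^2+\sum_{i\le\epsilon N}|A_i\cdot|^2$. Define $\kappa_N^0$ as $\kappa_N$, with $Q_0$ in place of $\hat Q$. As in the previous proof, $\kappa_N^0$ is bounded and tends to zero in probability. By (7), the remaining individuals satisfy $|A_ig|^2\le C\kappa_N^0Q_0(g)$. Lemma 7.1, applied conditionally on the first group, gives

$$E\hat G(\ell)\le(1+CE\kappa_N^0)\,G(\ell)/(1-\epsilon).$$

Letting $N\to\infty$ and then $\epsilon\to0$, we obtain $\limsup n\delta^2E\hat G(\ell)\le\Gamma(\ell)$.

Now fix a smooth nonzero $g\in\mathcal H$, and put $g_N=g/(\sqrt n\,\delta)$. By (14), $\sum_i|A_ig_N|^2$ has mean tending to $\mathcal J(g)$. By (7), its variance is at most $C\|g_N\|^2\mathcal I(g_N)\to0$. Inequality (13), applied to $\ell$ and $g_N$, yields

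$$n\delta^2\hat W\ge\ell(g)^2/\mathcal J(g)-o_p(1).$$

Smooth functions are dense, so $n\delta^2\hat W\ge\Gamma(\ell)-o_p(1)$. Since $0\le\hat W\le\hat G(\ell)$, both $n\delta^2\hat W$ and $n\delta^2\hat G(\ell)$ converge to $\Gamma(\ell)$ in $L^1$. In particular, $n\delta^2E\|\hat f\|^2\to0$.

Given the covariates, (8) is normal with variance $\hat W$ and squared mean at most $C\|\hat f\|^2$. This proves the limit law and the limit of the maximal risk of $\tilde m$.

Finally, apply (11) to a smooth $g$ with a fixed $\tau_0$. By (14), the lower limit of $n\delta^2$ times the minimax risk is at least $\ell(g)^2/\mathcal J(g)$. Taking the supremum over $g$ completes the proof. ∎

## References

Awerbuch, B. and R. Kleinberg (2008). "Online linear optimization and adaptive routing". *Journal of Computer and System Sciences* 74, 97–114.

Barooah, P. and J. P. Hespanha (2007). "Estimation on graphs from relative measurements". *IEEE Control Systems Magazine* 27(4), 57–74.

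Bogdan, K., T. Grzywny, K. Pietruska-Pałuba, and A. Rutkowski (2020). "Extension and trace for nonlocal operators". *Journal de Mathématiques Pures et Appliquées* 137, 33–69.

Chung, K. L. and W. H. J. Fuchs (1951). "On the distribution of values of sums of random variables". *Memoirs of the American Mathematical Society* 6.

Cioranescu, D., A. Damlamian, and G. Griso (2008). "The periodic unfolding method in homogenization". *SIAM Journal on Mathematical Analysis* 40, 1585–1620.

Gill, R. D. and B. Y. Levit (1995). "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound". *Bernoulli* 1, 59–79.

Hall, P. and A. Yatchew (2007). "Nonparametric estimation when data on derivatives are available". *Annals of Statistics* 35, 300–323.

Henderson, D., R. Carroll, and Q. Li (2008). "Nonparametric estimation and testing of fixed effects panel data models". *Journal of Econometrics* 144, 257–275.

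Jochmans, K. and M. Weidner (2019). "Fixed-effect regressions on network data". *Econometrica* 87, 1543–1560.

Johnstone, I. M. and M. Raimondo (2004). "Periodic boxcar deconvolution and Diophantine approximation". *Annals of Statistics* 32, 1781–1804.

Korolev, I. (2026). "Estimating semiparametric and nonparametric fixed effects panel data models with mgcv". arXiv:2606.12739.

Mammen, E., B. Støve, and D. Tjøstheim (2009). "Nonparametric additive models for panels of time series". *Econometric Theory* 25, 442–481.

Mourtada, J. and L. Rosasco (2022). "An elementary analysis of ridge regression with random design". arXiv:2203.08564.

Qian, J. and L. Wang (2012). "Estimating semiparametric panel data models by marginal integration". *Journal of Econometrics* 167, 483–493.

Rodriguez-Poo, J. M. and A. Soberon (2014). "Direct semi-parametric estimation of fixed effects panel data varying coefficient models". *Econometrics Journal* 17, 107–138.

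Rodriguez-Poo, J. M. and A. Soberon (2015). "Nonparametric estimation of fixed effects panel data varying coefficient models". *Journal of Multivariate Analysis* 133, 95–122.

Staiger, D. and J. H. Stock (1997). "Instrumental variables regression with weak instruments". *Econometrica* 65, 557–586.

Wahl, M. (2014). "A theory of nonparametric regression in the presence of complex nuisance components". arXiv:1403.1088.

Wang, T. and F. Yao (2021). "A varying coefficient model with two-way fixed effects and different smoothing variables". Working Paper 21-01, Department of Economics, West Virginia University.
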